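# A Short Proof of the Approximation Ratio for k-Means Initialization with Must-Link Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia, Guo, Liao, and Lu adapted k-means++ to Must-Link (ML) constraints and proved that its expected cost is at most $8(\ln k+2)$ times the optimum. We give a self-contained proof of about one page, with the stronger factor $5(1+H_{k-1})\leqslant 5(\ln k+2)$, where $H_j$ is the $j$-th harmonic number. The geometry of $D^2$ sampling is reduced to one inequality about a single point, valid for constrained and unconstrained points alike. A direct form of Dasgupta's charging argument then finishes the proof.

**Key words:** constrained k-means; Must-Link (ML) constraints; k-means++; approximation algorithm

## 1 Introduction

The k-means problem asks for $k$ centers and an assignment of the data points to them that minimizes the sum of squared distances. Arthur and Vassilvitskii [1] showed that k-means++, which draws each new center with probability proportional to its current cost, has expected approximation ratio at most $8(\ln k+2)$.

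In the ML-constrained problem [2], prescribed sets of points must stay in one cluster. Jia et al. [3] modified k-means++ so that drawing a point of an ML set opens a center at the mass center of that set. Their main theorem is that the ratio $8(\ln k+2)$ still holds. The proof computes the cost of a uniform draw, bounds the cost of a $D^2$ draw separately for unconstrained points and ML sets, and ends with an induction on two parameters.

**Contributions.** We prove this theorem for the same algorithm, with 5 in place of 8. The main step is to subtract the optimal cost of a cluster *before* estimating the effect of a draw. Two terms then cancel and leave an inequality for each point, Formula (5), whose sum is the required bound. It needs no distinction between kinds of points and no sum over pairs. The rest of the proof charges each wasted draw for one uncovered cluster. That idea is known, and we carry it out in one chain of inequalities, with no potential function or inductive hypothesis to guess.

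## 2 Related Work

The only earlier proof of the ML theorem that we know is that of Ref. [3], which follows Ref. [1]. The works below concern unconstrained clustering. Their guarantees do not transfer by contracting each ML set to a weighted point, as Section 4.3 shows.

The simplest complete analysis of k-means++ that we know is Dasgupta's [4]. It uses the factor-2 lemma of Ref. [1] for a uniform draw, derives from it the factor-8 lemma for a $D^2$ draw, and then tracks a potential function. The potential amounts to charging each wasted draw the average cost of an uncovered cluster. Grunau et al. [5, Section 2.1] explain this reading informally, including why the average decreases in expectation. Our Lemma 3 is a rigorous version of their explanation, and we claim no new idea in it.

Makarychev et al. [6] improved the factor 8 for one draw to 5 and showed that 5 is tight. They symmetrize over pairs of points, treat three cases, and maximize over the extreme points of a family of polytopes. Our Lemma 2 obtains the same constant, now with ML constraints, from one multiplication. Its ingredients, an averaged triangle inequality and two upper bounds on the new cost, come from Ref. [1]. To our knowledge, the cancellation giving Formula (5) is new.

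Longer analyses give better constants without constraints. Kaplan and Naori [7] obtained $\frac{3+\sqrt5}{2}(1+H_{k-1})$ by splitting the sampling mass of each cluster. Reddy [8], building on Refs. [4, 6], determined the exact ratio, which is $2H_{k-1}+2$ for $k\geqslant19$. Our proof invokes none of these results.

## 3 Preliminary

Let $P$ be a finite set of data points in $\mathbf R^d$. Overlapping ML sets can be merged, and we regard each unconstrained point as an ML set of size one. Thus the ML sets partition $P$. Write $\bar p$ for the mass center of the ML set containing $p$.

For a finite nonempty center set $C$ and $A\subseteq P$, let $d_{\min}(x,C)=\min_{c\in C}\|x-c\|$, and define as in Ref. [3]

$$D^2(p,C)=d_{\min}^2(\bar p,C)+\|p-\bar p\|^2,\qquad \phi(A,C)=\sum_{p\in A}D^2(p,C).$$

Neither quantity increases when a center is added. If $A$ has mass center $\mu$, put $\phi_{\rm OPT}(A)=\sum_{p\in A}\|p-\mu\|^2$. The empty set has cost 0. We use the following form of the standard mass-center identity.

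**Lemma 1** Let $A$ be a nonempty union of ML sets, with mass center $\mu$. For every $c\in\mathbf R^d$,

$$\phi(A,\{c\})=\sum_{p\in A}\|p-c\|^2=\phi_{\rm OPT}(A)+|A|\,\|c-\mu\|^2. \tag{1}$$

**Proof** For the first equality, expand $\|(p-\bar p)+(\bar p-c)\|^2$. The cross terms sum to zero on each ML set. For the second, expand $\|(p-\mu)+(\mu-c)\|^2$. The cross terms sum to zero on $A$. ■

Applying the first equality to each ML set shows that $\phi(P,C)$ is the least cost of an assignment to $C$ that respects the constraints.

Fix an optimal constrained partition into $k$ clusters, some possibly empty. From now on, *cluster* means one of these. Each is a union of ML sets, and the optimal cost is $\psi_{\rm OPT}=\sum_A\phi_{\rm OPT}(A)$. We write $H_j=\sum_{i=1}^j 1/i$, with $H_0=0$.

## 4 Factor-$5(\ln k+2)$ Approximation

### 4.1 Initialization algorithm

**Algorithm 1** (Center selection of Jia et al. [3])

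1. Draw $p\in P$ uniformly and set $C=\{p\}$.
2. While $|C|<k$, draw $p\in P$ with probability $D^2(p,C)/\phi(P,C)$ and add $\bar p$ to $C$.
3. Return $C$.

The pseudocode of Ref. [3] takes $p$ as the first center, while its analysis takes $\bar p$. Our proof covers both.

A draw may repeat a center. We bound the cost after the first $k$ draws. Further draws cannot increase it, so the result holds whether or not repeated centers count toward $|C|$. If the cost reaches zero early, the algorithm stops, and for the analysis we let the remaining draws repeat the first point.

**Theorem 1** The cost $\psi=\phi(P,C)$ of the centers returned by Algorithm 1 satisfies

$$E[\psi]\leqslant5(1+H_{k-1})\,\psi_{\rm OPT}.$$

In particular, $E[\psi]\leqslant 8(\ln k+2)\,\psi_{\rm OPT}$, which is Theorem 1 of Ref. [3].

### 4.2 Proof of Theorem 1

A cluster is *covered* once one of its points has been drawn. Let $S_A$ be the cost of cluster $A$ just after the draw that covers it, with $S_A=0$ if none of the $k$ draws does. Put $S=\sum_A S_A$. We compare $S$ first with the optimum and then with the final cost.

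**Lemma 2** $E[S]\leqslant5\psi_{\rm OPT}$.

**Proof** Fix a cluster $A$ with $m\geqslant1$ points and mass center $\mu$. Put

$$\phi^*=\phi_{\rm OPT}(A),\qquad z_p=\|\bar p-\mu\|^2+\|p-\bar p\|^2 .$$

By Eq. (1), taken at $c=\mu$ and at $c=\bar p$,

$$\sum_{p\in A}z_p=\phi^*,\qquad \phi(A,\{\bar p\})\leqslant\phi^*+mz_p. \tag{2}$$

Condition on the index of the draw that covers $A$ and on all earlier draws. It suffices to show that the conditional mean of $S_A$ is at most $5\phi^*$.

If it is the first draw, the point $p$ is uniform in $A$. The mean is then at most $2\phi^*$, by Eq. (1) if the center is $p$ and by Formula (2) if it is $\bar p$.

Otherwise, let $C$ be the current center set and $\phi=\phi(A,C)>0$. The point $p\in A$ has conditional probability $D^2(p,C)/\phi$, and it leaves the excess $e_p=\phi(A,C\cup\{\bar p\})-\phi^*$. Serving $A$ from $\bar p$ alone, or from $C$ alone, gives

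$$e_p\leqslant mz_p,\qquad e_p\leqslant\phi-\phi^*. \tag{3}$$

For each $q\in A$, the triangle inequality gives $d_{\min}^2(\bar p,C)\leqslant2d_{\min}^2(\bar q,C)+2\|\bar q-\bar p\|^2$. Add $\|p-\bar p\|^2$ to both sides, sum over $q$, and use Eq. (1):

$$mD^2(p,C)\leqslant2\phi+2\phi(A,\{\bar p\})+m\|p-\bar p\|^2\leqslant2(\phi+\phi^*)+2mz_p. \tag{4}$$

If $e_p\geqslant0$, multiply Formula (4) by $e_p/m$. Apply the first bound of Formula (3) to the first term and the second bound to the second term:

$$D^2(p,C)\,e_p\leqslant2(\phi+\phi^*)z_p+2(\phi-\phi^*)z_p=4\phi z_p. \tag{5}$$

This also holds trivially if $e_p<0$. Dividing by $\phi$ and summing over $p\in A$ bounds the mean excess by $4\sum_p z_p=4\phi^*$, as required. ■

**Lemma 3** $E[\psi]\leqslant(1+H_{k-1})E[S]$.

**Proof** After $t$ draws, $1\leqslant t\leqslant k$, let $K_t$ be the total cost of the covered clusters. Let $u_t$ be the number of uncovered clusters and $L_t$ their average cost, with $L_t=0$ if $u_t=0$. The total cost is $\psi_t=K_t+u_tL_t$. Costs never increase and each draw covers at most one cluster, so $K_t\leqslant S$ and $u_t\geqslant k-t$.

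For $1\leqslant t<k$, let $I_t$ indicate that draw $t+1$ is *wasted*, meaning that it lands in a cluster already covered. There are $k$ draws and $k$ clusters, so exactly $u_k$ draws are wasted. Hence

$$\psi\leqslant\psi_k=K_k+\sum_{t=1}^{k-1}I_tL_k. \tag{6}$$

We claim that $L_t$ is a supermartingale. Condition on the first $t$ draws. If the next draw is wasted, or if $u_t=1$, then $L_{t+1}\leqslant L_t$. Otherwise it covers a cluster $A$ of current cost $w_A$, which happens with probability $w_A/\psi_t$, and then

$$L_{t+1}-L_t\leqslant\frac{u_tL_t-w_A}{u_t-1}-L_t=\frac{L_t-w_A}{u_t-1}.$$

The claim follows because, summing over the uncovered clusters,

$$\sum_Aw_A(L_t-w_A)=-\sum_A(w_A-L_t)^2\leqslant0 .$$

Now $I_t$ is determined by the first $t+1$ draws, and a wasted draw does not increase the average. Given the first $t$ draws, the next is wasted with probability $K_t/\psi_t$. Since $\psi_t\geqslant(k-t)L_t$, we obtain

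$$E[I_tL_k]\leqslant E[I_tL_{t+1}]\leqslant E[I_tL_t]=E\!\left[\frac{K_tL_t}{\psi_t}\right]\leqslant\frac{E[S]}{k-t},$$

where the quotient is read as 0 when $\psi_t=0$. Taking expectations in Formula (6) proves the lemma. ■

Theorem 1 follows from Lemmas 2 and 3 together with $H_{k-1}\leqslant1+\ln k$. ■

### 4.3 Counterexample

This subsection is not part of the proof. One might try to replace each ML set by its mass center, weighted by its size, and quote the k-means++ guarantee for this contracted instance. However, Algorithm 1 has no bounded ratio for the contracted objective.

Take $k=2$ and $0<\epsilon<1/2$. On the real line, take the ML sets $X_1=\{-2,2\}$ and $X_2=\{\epsilon-2,\epsilon+2\}$, and the unconstrained point 1. The centers $\{\epsilon/2,1\}$ have contracted cost $\epsilon^2$.

With probability $2/5$, the first draw lies in $X_1$ and opens a center $c\in\{-2,0,2\}$. Then $X_2$ has cost at least 8 and the total cost is less than 48, so the second draw lies in $X_2$ with probability at least $1/6$. In that event the output is $\{c,\epsilon\}$, and the point 1 costs at least $1/4$. The expected contracted cost is therefore at least $1/60$, however small $\epsilon$ is.

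The cause is the term $\|p-\bar p\|^2$ in the sampling weights. Our proof absorbs it into $z_p$.

## 5 Conclusion

The guarantee for ML-constrained initialization follows from one pointwise inequality and a count of wasted draws. The argument lowers the constant of Jia et al. from 8 to 5. When all ML sets are singletons, it also proves the $5(\ln k+2)$ bound of Makarychev et al. for k-means++ without their case analysis or extreme-point argument.
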